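# Energy Barriers and Entropy Descent in Givens Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

An orthogonal matrix can be factorized into Givens rotations by steering it to a signed permutation with a sparsity potential. We ask how far uphill such a path may be forced to go. For the entrywise $L_p$ potentials the answer changes at $p=2$, where the normalized potential is the Shannon entropy of the squared entries. For $p<2$, including the $L_1$-norm, there are dense local minima behind barriers of height $\Omega(d^{1-p/2})$. For $p\ge2$, no barrier exceeds $8\log2$ in any dimension $d$. The reason is that elimination with a random sign does not increase the expected entropy. This also gives an $O(d^3)$ factorization algorithm with a worst-case guarantee. If some product of $K$ rotations approximates the input with normalized error $\epsilon$, the algorithm reaches error $O(\epsilon\sqrt{\log(1/\epsilon)})$ with $O(d\,e^{(1+K/d)/\epsilon^2})$ rotations.

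## 1. Introduction

A product of $N$ Givens rotations can be applied to a vector in $O(N)$ operations, so short approximate factorizations make orthogonal transforms cheap. To find them, Frerix and Bruna (2019) minimize the entrywise norm $f(U)=\|U\|_1/d$ over $O(d)$ by coordinate descent. The global minimizers are the signed permutations, and a descent sequence that reaches one of them factorizes its starting point. They conjecture that $f$ has spurious local minima, and they suggest beam search or a different potential as ways to improve the method.

A spurious minimum does little harm if a short climb leads out of it. This raises a quantitative question: *how far above its initial value must the potential rise on the way to a signed permutation, and which potentials keep this rise bounded?*

In this paper we determine which entrywise $L_p$ potentials have barriers bounded independently of the dimension. They are exactly those with $p\ge2$, where $p=2$ stands for the entropy. For $p<2$ we exhibit local minima with polynomially growing barriers. These have $f(U)=\sqrt d/8$, one eighth of the largest possible value.

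The positive result comes from an inequality for elimination. Clearing a column of a sparse matrix normally fills in the remaining block. For an orthogonal matrix there are two ways to do so, which turn the pivot into $+1$ or $-1$. We show that at every pivot at least one of them does not increase the entropy.

Finally, we truncate the elimination steps to obtain short Givens sequences. The resulting guarantee needs no distributional assumption on the input and tolerates arbitrary perturbations of small Frobenius norm.

## 2. Related Work

Entrywise norms and entropies on $O(d)$ have mostly been studied near Hadamard matrices (Gadiyar et al., 2003; Banica et al., 2010). Banica and Nechita (2017) raise the question of local minimizers of the $L_1$-norm on the unitary group. Boumal (2024) and Jin (2026) proved the conjecture of Zhai et al. (2020) that every local maximizer of the $L_4$-norm is a signed permutation. Thus barriers vanish at $p=4$. The tangent of our elimination curve is the rank-two direction used by Jin. We follow this curve to its endpoints, which is necessary because the entropy does have spurious minima.

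Ailon (2013) showed that one Givens factor raises the entropy by at most $2\log2$, and derived a lower bound for the Fourier transform. We prove a converse: small entropy implies a short approximate factorization. Sparse matrices are known to have efficient representations in enlarged spaces, by quantum circuits in the unitary case (Jordan and Wocjan, 2009) and by butterfly products in general (Dao et al., 2020). We use only rotations of the original coordinates. Greedy methods for this setting appear in Frerix and Bruna (2019) and Rusu and Rosasco (2019). We know of no earlier guarantee that compares the output with the best $K$-factor approximation of an arbitrary input.

Our elimination inequality has two classical relatives. Its error term is an $L_p$ version of the fill-in count of Markowitz (1957). Its entropy case resembles the formula of Abramov (1959) for a process observed only on a subset of its states. Martingales were used to control sparse Gaussian elimination by Kyng and Sachdeva (2016), who sample the fill-in. Our elimination is exact, and only its sign is random.

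## 3. Sparsity Potentials and Elimination

Logarithms are natural, $\|\cdot\|_p$ is entrywise, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. Let $\mathcal P_d$ be the set of signed permutation matrices. Following Frerix and Bruna, we measure errors by
$$\|U-\hat U\|_{F,\mathrm{sym}}=\min_{P\in\mathcal P_d}\|U-\hat UP\|_F .$$

For $p>0$ put $\kappa=1-p/2$ and
$$\phi_p(t)=\frac{t^{p/2}-t}{\kappa}\quad(p\ne2),\qquad \phi_2(t)=-t\log t .$$
For a vector or matrix $X$, let $\Phi_p(X)$ be the sum of $\phi_p$ over its squared entries. On $O(d)$, the function $\Phi_p$ is nonnegative and vanishes exactly on $\mathcal P_d$. We have $\Phi_1=2d(f-1)$, and $\Phi_2$ is the entropy. A single Givens factor of angle $\pi/4$ has entropy $2\log2$.

The *barrier* of $U$ is
$$B_p(U)=\inf_\Gamma\ \max_t\ \Phi_p(\Gamma(t))-\Phi_p(U),$$
where $\Gamma$ ranges over continuous paths in $O(d)$ from $U$ to $\mathcal P_d$.

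The function $\phi_p$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. For $p\ge2$ we have $\phi_p\le\phi_2$ on $[0,1]$. For unit vectors $u,r$ and $t\ge0$, direct calculation gives
$$\Phi_p(\sqrt t\,u)=\phi_p(t)+t^{p/2}\Phi_p(u),\qquad \Phi_p(ur^T)=\Phi_p(u)+\Phi_p(r)+\kappa\,\Phi_p(u)\Phi_p(r). \tag{1}$$

Now choose an entry $a$ of $U\in O(d)$ with $|a|<1$, called the *pivot*, and let $s=\sqrt{1-a^2}$. Displaying the pivot first, write
$$U=\begin{pmatrix}a&s\,r^T\\ s\,u&W\end{pmatrix},\qquad U(\xi)=\begin{pmatrix}\xi&\sqrt{1-\xi^2}\,r^T\\ \sqrt{1-\xi^2}\,u&W+(a-\xi)ur^T\end{pmatrix} \tag{2}$$
with unit vectors $u,r$ and $\xi\in[-1,1]$. Thus $U(a)=U$.

Let $e$ be the coordinate vector of the pivot, and extend $u,r$ by a zero. Orthogonality gives $Wr=-au$ and $W^Tu=-ar$. Hence $U(\xi)$ maps the plane of $(e,r)$ to the plane of $(e,u)$ by a $2\times2$ reflection matrix, and it agrees with $U$ on the orthogonal complement. It follows that $U(\xi)=RU$ for a rotation $R$ in the plane of $e$ and $u$.

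If $u$ has $k$ nonzero entries, such a rotation is a product of at most $2k-1$ Givens factors: move $u$ to a coordinate axis, rotate once, and move it back.

We call $U(1)$ and $U(-1)$ the two *eliminations* at the pivot. Both clear its row and column and preserve all existing entries $\pm1$. So at most $d-1$ eliminations lead to $\mathcal P_d$.

## 4. Growing Barriers of the $L_1$-Criterion

Our example is a weighing matrix of a standard kind, built from the inner product over a finite field. Let $\mathbb F$ be the field with $q=128$ elements. Put $\rho=2/q$, $\psi(t)=(-1)^{\operatorname{Tr}t}$, and $S_j=\{\alpha\in\mathbb F:\operatorname{Tr}\alpha=j\}$. Define $\sigma(0)=1$, $\sigma(1)=-1$, and $\sigma(t)=0$ otherwise. Then
$$\sigma(t)=\rho\sum_{\alpha\in S_1}\psi(\alpha t),\qquad |\sigma(t)|=\rho\sum_{\gamma\in S_0}\psi(\gamma t). \tag{3}$$

Fix $n\ge1$ and a set $\mathcal R$ of representatives of the additive quotient $\mathbb F/\{0,1\}$. Let $w=q^n$ and $d=64w$. With rows and columns indexed by $\mathbb F^n\times\mathcal R$, define
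$$M_{(x,b),(y,c)}=w^{-1/2}\,\sigma(b+c+x\cdot y).$$
The vectors $v_\alpha=\sqrt\rho\,(\psi(\alpha b))_{b\in\mathcal R}$, for $\alpha\in S_1$, form an orthonormal basis. By (3),
$$M=\sum_{\alpha\in S_1}H_\alpha\otimes v_\alpha v_\alpha^T,\qquad H_\alpha=w^{-1/2}\big(\psi(\alpha\,x\cdot y)\big)_{x,y}.$$
Each $H_\alpha$ is symmetric and orthogonal, and therefore so is $M$. Every row has $w$ nonzero entries, so $f(M)=\sqrt d/8$.

Let $\mathcal S$ be the support of $M$, and let $TZ=MZ^TM$. The map $T$ is a self-adjoint isometry, and the tangent space of $O(d)$ at $M$ is $\{Z:Z+TZ=0\}$. We show that tangent vectors must spread over many positions outside $\mathcal S$.

We use two cases of Weil's bounds (Lidl and Niederreiter, 1997, Theorem 5.45; Schmidt, 1976, Chapter II, Theorem 2G). For $\omega,\gamma\ne0$ and a nontrivial multiplicative character $\chi$,
$$\Big|\sum_{\beta\ne0}\psi(\beta+\omega/\beta)\Big|\le2\sqrt q,\qquad \Big|\sum_{\beta\ne0,\gamma}\psi(\beta)\chi(1+\gamma/\beta)\Big|\le2\sqrt q. \tag{4}$$

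**Lemma 1.** *If $A$ is supported on $\mathcal S$, then $\langle A,TA\rangle\ge-0.19\,\|A\|_F^2$.*

*Proof.* For each $(x,b,y)$, exactly one $c$ gives a position in $\mathcal S$. Expanding the dependence on $b$ in characters, we can write
$$A_{(x,b),(y,c)}=\sigma(b+c+x\cdot y)\sum_{\gamma\in S_0}\theta_\gamma(x,y)\psi(\gamma b).$$
In the basis $(v_\alpha)$, block $(\alpha,\beta)$ of $A$ has entries $\theta_{\alpha+\beta}(x,y)\psi(\beta\,x\cdot y)$. Let
$$\hat\theta_\gamma(x,\zeta)=w^{-1/2}\sum_y\theta_\gamma(x,y)\psi(\zeta\cdot y).$$
Then $\|A\|_F^2=\rho^{-1}\sum_\gamma\|\hat\theta_\gamma\|_F^2$, and block $(\alpha,\beta)$ of $AM^T$ has entries $\hat\theta_{\alpha+\beta}(x,\beta(x+x'))$. Substituting $\zeta=\beta(x+x')$ gives
$$\langle A,TA\rangle=\operatorname{tr}\big((AM^T)^2\big)=\rho^{-1}\sum_{\gamma\in S_0}\langle\hat\theta_\gamma,N_\gamma\hat\theta_\gamma\rangle,$$
where
$$(N_\gamma g)(x,\zeta)=\rho\sum_{\beta\in S_1}g\big(x+\zeta/\beta,\ (1+\gamma/\beta)\zeta\big).$$

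For $\gamma=0$, the maps being averaged belong to the action $(x,\zeta)\mapsto(x+t\zeta,\zeta)$ of the additive group of $\mathbb F$. For $\gamma\ne0$, they fix $x+\zeta/\gamma$ and scale $\zeta$, so they belong to an action of the multiplicative group. In both cases $N_\gamma$ is unitarily diagonalized by the characters of the group.

The trivial character gives the eigenvalue $1$. The other eigenvalues have the form
$$\frac1q\sum_{\beta\ne0}(1-\psi(\beta))\psi(\omega/\beta)\qquad\text{or}\qquad\frac1q\sum_{\beta\ne0,\gamma}(1-\psi(\beta))\chi(1+\gamma/\beta).$$
In each expression the sum without $\psi(\beta)$ equals $-1$. By (4), these eigenvalues have modulus at most $(1+2\sqrt q)/q<0.19$. ∎

**Lemma 2.** *If $Z$ has at most $w/16$ nonzero entries outside $\mathcal S$, then $\|Z+TZ\|_F\ge\|Z\|_F$.*

*Proof.* Let $\Pi$ be restriction to $\mathcal S$, and write $Z=A+Y$ with $A=\Pi Z$. Then $\|Y\|_1^2\le w\|Y\|_F^2/16$. Since the entries of $M$ have modulus at most $w^{-1/2}$,
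$$|\langle Y,TY\rangle|\le\|Y\|_1^2/w\le\|Y\|_F^2/16 .$$

For the cross term, take matrix units $E_{ij}$ and $E_{i'j'}$. Let $g$ be the entrywise product of columns $j,j'$ of $M$, and $h$ that of rows $i,i'$. Put $g_\gamma(x)=\sum_b g(x,b)\psi(\gamma b)$, and define $h_\gamma$ likewise. By (3),
$$\langle\Pi TE_{ij},TE_{i'j'}\rangle=\rho\sum_{\gamma\in S_0}\sum_{x,y}g_\gamma(x)h_\gamma(y)\psi(\gamma\,x\cdot y).$$
The term $\gamma=0$ equals $\rho\,\delta_{ii'}\delta_{jj'}$. If $j=(y_1,c_1)$ and $j'=(y_2,c_2)$, then
$$w\,g_\gamma(x)=\psi\big(\gamma(c_1+x\cdot y_1)\big)\,\sigma\big(c_1+c_2+x\cdot(y_1+y_2)\big).$$
By (3), this is an average of signed additive characters of $x$. The same holds for $w\,h_\gamma$, since $M$ is symmetric.

For additive characters $\chi_1,\chi_2$ and $\gamma\ne0$, we have $\sum_{x,y}\chi_1(x)\chi_2(y)\psi(\gamma\,x\cdot y)=\pm w$. So the terms with $\gamma\ne0$ contribute at most $1/w$ in total absolute value. Therefore
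$$\|\Pi TY\|_F^2\le\rho\|Y\|_F^2+\|Y\|_1^2/w\le\tfrac5{64}\|Y\|_F^2 .$$
Since $\sqrt{5/64}<0.28$, Lemma 1 yields
$$\langle Z,TZ\rangle\ge-0.19\|A\|_F^2-0.56\|A\|_F\|Y\|_F-\tfrac1{16}\|Y\|_F^2\ge-\tfrac12\|Z\|_F^2 .$$
Finally, $\|Z+TZ\|_F^2=2\|Z\|_F^2+2\langle Z,TZ\rangle$. ∎

**Theorem 1.** *Let $0<p<2$ and $d=64\cdot128^n$. If $V\in O(d)$ and $\eta=\|V-M\|_F\le1/4$, then*
$$\|V\|_p^p-\|M\|_p^p\ \ge\ w^{1-p/2}\big(\eta^p/16-2\eta^2\big).$$
*In particular, $M$ is a strict local minimum of $\Phi_p$, and $B_p(M)\ge c_p\,d^{1-p/2}$ with $c_p>0$ depending only on $p$.*

*Proof.* Put $X=V-M$. From $VV^T=I$ we obtain
$$X+TX=-XX^TM,\qquad\langle M,X\rangle=-\eta^2/2 .$$
Let $Y$ be the part of $X$ outside $\mathcal S$. Obtain $Y'$ from $Y$ by deleting its $m=w/16$ entries of largest modulus. Lemma 2, applied to $Z=X-Y'$, gives
$$\eta-\|Y'\|_F\le\|Z\|_F\le\|Z+TZ\|_F\le\eta^2+2\|Y'\|_F .$$
Hence $\|Y'\|_F\ge\eta/4$.

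We now use Stechkin's tail estimate. Every entry of $Y'$ has modulus at most $m^{-1/p}\|Y\|_p$, so $\|Y'\|_F^2\le m^{1-2/p}\|Y\|_p^2$. Consequently,
$$\|Y\|_p^p\ge m^\kappa(\eta/4)^p=w^\kappa\eta^p/16 .$$

On $\mathcal S$ we use $|1+t|^p\ge1+pt-t^2$. For $p\ge1$ this follows from convexity. For $p<1$ and $t>-1$, it follows from
$$(1+t)^p\ge\frac{1+t}{1+(1-p)t}\ge(1+t)\big(1-(1-p)t\big).$$
For $t\le-1$, the quantity $1+pt-t^2$ is negative. Taking $t=X_{ij}/M_{ij}$ and summing gives
$$\sum_{(i,j)\in\mathcal S}|V_{ij}|^p\ge\|M\|_p^p+w^\kappa\big(p\langle M,X\rangle-\eta^2\big)\ge\|M\|_p^p-2w^\kappa\eta^2 .$$
Adding the two estimates proves the inequality.

Every signed permutation has distance more than $1$ from $M$. So every path to $\mathcal P_d$ crosses the sphere of radius $\eta_p=64^{-1/(2-p)}$ around $M$. On this sphere $\Phi_p$ exceeds $\Phi_p(M)$ by at least $2\eta_p^2w^\kappa/\kappa$. ∎

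The matrix $M$ is also a strict local minimum of the entropy. For fixed $d$, the entries outside $\mathcal S$ contribute at least $(\eta^2/16)\log\eta^{-2}$, while the contribution of $\mathcal S$ changes by $O(\eta^2)$. We show next that all such minima of the entropy are shallow.

## 5. Entropy-Decreasing Dynamics

We move along the curve (2) to a random parameter with mean $a$. The lower right block then keeps its mean, and its added variance is the expected squared mass lost by the pivot row.

**Lemma 3.** *Let $\xi\in[-1,1]$ be a random variable with mean $a$.*

*(i) If $\xi$ takes only the values $\pm1$, then for every $p>0$,*
$$\mathbb E\,\Phi_p(U(\xi))\le\Phi_p(U)-\phi_p(a^2)-\phi_p(s^2)+\kappa\,s^p\,\Phi_p(u)\Phi_p(r).$$

*(ii) If $p\ge2$, then $\mathbb E\,\Phi_p(U(\xi))\le\Phi_p(U)+2s^2\log2$.*

*Proof.* We omit the index $p$. Let $\nu=\operatorname{Var}\xi$ and $\tau=\mathbb E(1-\xi^2)$, so that $\nu+\tau=s^2$. Put $\Sigma=\Phi(u)+\Phi(r)\ge0$. By (1),
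$$\Phi(U)=\phi(a^2)+2\phi(s^2)+s^p\Sigma+\Phi(W).$$
An entry of the lower right block of $U(\xi)$ has second moment $W_{jl}^2+\nu u_j^2r_l^2$. By Jensen's inequality and subadditivity, this block has expected potential at most $\Phi(W)+\Phi(\sqrt\nu\,ur^T)$. Applying Jensen's inequality to the other entries as well, and using (1), we find
$$\begin{aligned}\mathbb E\,\Phi(U(\xi))-\Phi(U)\le{}&\phi(a^2+\nu)-\phi(a^2)+\phi(\nu)+2\phi(\tau)-2\phi(s^2)\\&+(\nu^{p/2}+\tau^{p/2}-s^p)\,\Sigma+\kappa\,\nu^{p/2}\Phi(u)\Phi(r).\end{aligned}$$
Part (i) is the case $\tau=0$, $\nu=s^2$.

For $p\ge2$, both terms in the second line are nonpositive. By subadditivity and (1), the right side of the first line is at most
$$2\big(\phi(\nu)+\phi(\tau)-\phi(s^2)\big)=2s^p\big(\phi(\nu/s^2)+\phi(\tau/s^2)\big)\le2s^2\log2 .\qquad∎$$

The last term in (i) is the price of fill-in. As $p\to0$ it becomes the Markowitz count $(|\operatorname{supp}u|-1)(|\operatorname{supp}r|-1)$. It changes sign at $p=2$.

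**Theorem 2.** *Let $p\ge2$ and $U\in O(d)$. At every pivot, one of the two eliminations does not increase $\Phi_p$. Moreover,*
$$B_p(U)\le8\log2 .$$
*Consequently, $\sup_d\sup_{U\in O(d)}B_p(U)$ is finite if and only if $p\ge2$.*

*Proof.* Let $g(\xi)=\Phi_p(U(\xi))-\Phi_p(U)$. Lemma 3(i) gives
$$\tfrac{1+a}2\,g(1)+\tfrac{1-a}2\,g(-1)\le0,$$
which proves the first assertion. We claim that some endpoint with $g\le0$ can be reached from $a$ while keeping $g\le8\log2$.

Suppose first that $g(-1)>0$, so that $g(1)<0$. Given $b\in(a,1]$, let $\xi=b$ with probability $\mu=(1+a)/(1+b)$, and $\xi=-1$ otherwise. Then $\mathbb E\xi=a$ and $\mu\ge s^2/4$. Lemma 3(ii) gives $\mu\,g(b)\le2s^2\log2$, so $g(b)\le8\log2$. The case $g(1)>0$ is symmetric.

Otherwise both endpoints have $g\le0$. If $g$ exceeded $2\log2$ at a point on each side of $a$, a variable supported on these two points would contradict Lemma 3(ii). So one side has the required property.

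Concatenating at most $d-1$ such arcs gives a path to $\mathcal P_d$. The rises do not accumulate, since each arc ends no higher than it starts. The final assertion follows together with Theorem 1. ∎

## 6. Effective Factorization by Truncated Elimination

An exact elimination can cost almost $2d$ Givens factors. However, a column of small entropy has most of its mass on a few entries. Algorithm 1 carries out the exact eliminations and records a sparse approximation of each.

Fix an integer $k\ge2$, and set $\lambda=1/\log k$ and $p=2+2\lambda$. The error will be controlled by
$$\Delta_k(U)=\lambda\Phi_p(U)=\sum_{i,j}U_{ij}^2\big(1-|U_{ij}|^{2\lambda}\big)\le\min\Big\{d,\ \frac{\Phi_2(U)}{\log k}\Big\}. \tag{5}$$
Taking $p$ slightly above $2$ limits the contribution of tiny entries, which makes the bound robust to noise.

> **Algorithm 1: Truncated elimination with random signs**
>
> **Input:** $U_0=U\in O(d)$ and $k\ge2$. All rows and columns are active.
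>
> **For** $t=1,\dots,d-1$:
> 1. Choose an active column $v$ of $U_{t-1}$ minimizing $\Phi_p(v)$, and an active row $i_t$ with $v_{i_t}^2\le1/2$. Write $v=ae+su$ as in (2), with $e=e_{i_t}$.
> 2. Draw $\xi=\pm1$ with probabilities $(1\pm a)/2$. Set $U_t=U_{t-1}(\xi)=R_tU_{t-1}$.
> 3. Keep the $k$ entries of $u$ of largest modulus and normalize to obtain $\tilde u$. Let $\tilde R_t$ rotate the plane of $(e,\tilde u)$ as $R_t$ rotates the plane of $(e,u)$.
> 4. Deactivate the chosen row and column.
>
> **Output:** $\hat U=\tilde R_1^T\cdots\tilde R_{d-1}^T$.

Each iteration takes $O(d^2)$ scalar operations, and the output consists of fewer than $2kd$ Givens factors.

### 6.1 Approximation Guarantee

Let $\vartheta_t\in[0,\pi/2)$ be the angle between $u$ and $\tilde u$ in iteration $t$. The random signs that control the potential also make the truncation errors add in squares.

**Lemma 4.** $\ \mathbb E\|U-\hat U\|_{F,\mathrm{sym}}^2\le48\sum_t\mathbb E\,\vartheta_t^2$.

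*Proof.* Define $Q_0=I$, $Q_t=\tilde R_tQ_{t-1}R_t^T$, and
$$D=\|Q_{d-1}-I\|_F^2=2(d-\operatorname{tr}Q_{d-1}).$$
Since $R_{d-1}\cdots R_1U\in\mathcal P_d$, the squared error is at most $D$.

Condition on the iterations before $t$, and write $R,\tilde R,\vartheta,Q$ for $R_t,\tilde R_t,\vartheta_t,Q_{t-1}$. If $\vartheta=0$, the trace does not change. Otherwise $\tilde u=u\cos\vartheta+z\sin\vartheta$ for a unit vector $z$ orthogonal to $e$ and $u$. Then
$$\tilde R=LRL^T,\qquad L=\exp\big(\vartheta(zu^T-uz^T)\big).$$
Put $y=R^Tu-u$. Since $Rz=z$, Taylor expansion of $(R^TLR)L^T$ gives
$$R^T\tilde R=I+\vartheta(zy^T-yz^T)+E,$$
where $E$ has rank at most $3$ and operator norm at most $2\vartheta^2$.

From $Rv=\xi e$ we get $R^Tu=\xi(au-se)$, and hence $\mathbb Ey=-sv$. Because $z\perp v$, both $|z^TQv|$ and $|v^TQz|$ are at most $\|Qv-v\|_2$. As $\operatorname{tr}Q_t=\operatorname{tr}(R^T\tilde RQ)$, the conditional expected loss of trace is at most
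$$2\vartheta\,\|Qv-v\|_2+6\vartheta^2. \tag{6}$$

Let $\delta_t=\|Q_{d-1}e_{i_t}-e_{i_t}\|_2$, so that $\sum_t\delta_t^2\le D$. All later exact and truncated rotations fix $e=e_{i_t}$. Also $Q_te=\xi\tilde RQv$ and $e=\xi\tilde RLv$. Therefore, for every outcome,
$$\delta_t=\|Q_te-e\|_2=\|Qv-Lv\|_2\ge\|Qv-v\|_2-\vartheta .$$
Summing (6) and using $2\vartheta_t\delta_t\le\delta_t^2/4+4\vartheta_t^2$ gives
$$\tfrac12\mathbb ED\le\tfrac14\mathbb ED+12\sum_t\mathbb E\,\vartheta_t^2 .\qquad∎$$

**Theorem 3.** *For every $U\in O(d)$ and $k\ge2$, Algorithm 1 returns fewer than $2kd$ Givens factors with*
$$\mathbb E\|U-\hat U\|_{F,\mathrm{sym}}^2\le480\,\Delta\Big(1+\log\frac d\Delta\Big),\qquad\Delta=\Delta_k(U),$$
*where the right side is $0$ if $\Delta=0$.*

*Proof.* Consider iteration $t$, with $m=d-t+1$ active columns. A discarded entry has $v_j^2\le u_j^2\le1/k$, so $1-|v_j|^{2\lambda}\ge1/2$. Since $s^2\ge1/2$,
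$$\sin^2\vartheta_t=\sum_{j\text{ discarded}}u_j^2\le4\lambda\Phi_p(v)\le\frac{4\lambda\Phi_p(U_{t-1})}m .$$
By Lemma 3(i), $\Phi_p(U_t)$ is a supermartingale. Hence $\mathbb E\sin^2\vartheta_t\le4\min\{1,\Delta/m\}$. Now apply Lemma 4, the bound $\vartheta^2\le\frac52\sin^2\vartheta$ on $[0,\pi/2]$, and
$$\sum_{m=1}^d\min\{1,\Delta/m\}\le\int_0^d\min\{1,\Delta/x\}\,dx=\Delta\Big(1+\log\frac d\Delta\Big).\qquad∎$$

**Corollary 1.** *There is an absolute constant $C$ such that, for $0<\epsilon<1$, every $U\in O(d)$ has an approximation with $\|U-\hat U\|_{F,\mathrm{sym}}\le\epsilon\sqrt d$ and at most*
$$4d\,\exp\Big(C\,\frac{\log(2/\epsilon)}{\epsilon^2}\cdot\frac{\Phi_2(U)}d\Big)$$
*Givens factors.*

*Proof.* Take the least $k\ge2$ with $\Phi_2(U)/\log k\le\epsilon^2d/(C\log(2/\epsilon))$, and apply (5) and Theorem 3. ∎

Jensen's inequality gives $\Phi_2(U)\le2d\log f(U)$. So matrices with bounded $f$ need only $O(d)$ factors at any fixed accuracy, whether or not descent on $f$ finds them.

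The exponent in Corollary 1 is optimal up to a factor $O(\log(2/\epsilon))$. Fix a small $\epsilon$, and consider $V\oplus I$ with $V\in O(m)$ and $m$ a sufficiently large constant multiple of $\epsilon^2d$. These matrices have entropy $O(\epsilon^2d\log d)$. By the usual volume bound, $e^{\Omega(m^2)}$ of them have mutual distances at least $3\epsilon\sqrt d$. Quantizing angles as in Frerix and Bruna (2019, Lemma 1) covers all products of $N\le d^2$ factors and a signed permutation by $e^{O((N+d)\log d)}$ unit balls. Hence one of these matrices needs $N=d^{2-o(1)}$.

### 6.2 Application: Planted Models with Noise

The planted factors and the perturbation below are arbitrary. The algorithm sees only $U$ and $k$.

**Corollary 2.** *Let $0<\epsilon\le1/4$, and suppose that $U\in O(d)$ satisfies $\|U-G_1\cdots G_K\|_{F,\mathrm{sym}}\le\epsilon\sqrt d$ for some Givens factors $G_1,\dots,G_K$. With $k=\lceil\exp((1+K/d)/\epsilon^2)\rceil$, Algorithm 1 returns fewer than $2kd$ factors, and*
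$$\mathbb E\|U-\hat U\|_{F,\mathrm{sym}}^2=O\big(\epsilon^2\log(1/\epsilon)\,d\big).$$

*Proof.* Choose $P\in\mathcal P_d$ so that $V=G_1\cdots G_KP$ has $\|U-V\|_F\le\epsilon\sqrt d$. Each factor raises the entropy by at most $2\log2$ (Ailon, 2013, inequality (2.1)), so $\Phi_2(V)\le2K\log2$.

Let $x,y$ be corresponding entries of $U,V$. If $|x|\le2|x-y|$, then $x$ contributes at most $4(x-y)^2$ to $\Delta_k(U)$. Otherwise $|x|/2<|y|<3|x|/2$, and $x$ contributes at most
$$\lambda\phi_2(x^2)\le\lambda x^2\Big(\log\frac94+\log\frac1{y^2}\Big)\le\lambda\big(x^2+4\phi_2(y^2)\big).$$
Summing over the entries gives
$$\Delta_k(U)\le4\epsilon^2d+\frac{d+6K}{\log k}. \tag{7}$$
For the stated $k$ this is at most $10\epsilon^2d$. The bound of Theorem 3 is increasing in $\Delta\le d$, so the claim follows. ∎

For fixed $\epsilon$ and $K=O(d)$, the output has linear length. For $K=\alpha d\log d$, it has length $O(d^{1+\alpha/\epsilon^2})$. Frerix and Bruna observed a similar growth of the exponent with $\alpha$ in experiments with their own algorithm.

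Inequality (7) holds for every $k\ge2$, so together with Theorem 3 it characterizes the linear regime. A sequence $U_d\in O(d)$ can be approximated by $O(d)$ factors at every fixed normalized accuracy if and only if
$$\lim_{k\to\infty}\ \limsup_{d\to\infty}\ \Delta_k(U_d)/d=0 .$$

## 7. Discussion

Among the entrywise $L_p$ potentials, the entropy has the smallest exponent for which barriers stay bounded. Its spurious minima can be left by eliminating a column, and the same step yields a factorization algorithm with a guarantee on every input.

Several questions remain. *(i)* Along the dimensions of Theorem 1, the largest barrier of $\|U\|_1$ lies between the orders $d^{1/2}$ and $d^{3/2}$. We do not know whether it can be a constant fraction of the whole range of the norm. *(ii)* Corollary 2 does not recover $O(d\log d)$ factors from a planted product of that length. A bound in terms of entropy alone cannot do so, since the Walsh–Hadamard transform has maximal entropy. *(iii)* Our constants are not optimized and we report no experiments, so the practical value of combining elimination with coordinate descent is untested.

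## References

- Abramov, L. M. The entropy of a derived automorphism. *Dokl. Akad. Nauk SSSR* 128, 1959.
- Ailon, N. A lower bound for Fourier transform computation in a linear model over 2×2 unitary gates using matrix entropy. arXiv:1305.4745, 2013.
- Banica, T., Collins, B., and Schlenker, J.-M. On orthogonal matrices maximizing the 1-norm. *Indiana Univ. Math. J.* 59, 2010.
- Banica, T. and Nechita, I. Almost Hadamard matrices with complex entries. arXiv:1702.02220, 2017.
- Boumal, N. Maximizing the 4-norm over orthogonal matrices has a benign landscape. *Race to the Bottom* (blog), 2024.
- Dao, T., et al. Kaleidoscope: An efficient, learnable representation for all structured linear maps. *ICLR*, 2020.
- Frerix, T. and Bruna, J. Approximating orthogonal matrices with effective Givens factorization. *ICML*, 2019.
- Gadiyar, H. G., Maini, K. M. S., Padma, R., and Sharatchandra, H. S. Entropy and Hadamard matrices. *J. Phys. A* 36, 2003.
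- Jin, D. Local maxima of the entrywise $\ell_4$ norm on the orthogonal group. arXiv:2607.12431, 2026.
- Jordan, S. P. and Wocjan, P. Efficient quantum circuits for arbitrary sparse unitaries. *Phys. Rev. A* 80, 2009.
- Kyng, R. and Sachdeva, S. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. *FOCS*, 2016.
- Lidl, R. and Niederreiter, H. *Finite Fields*, 2nd ed. Cambridge University Press, 1997.
- Markowitz, H. M. The elimination form of the inverse and its application to linear programming. *Management Science* 3, 1957.
- Rusu, C. and Rosasco, L. Fast approximation of orthogonal matrices and application to PCA. arXiv:1907.08697, 2019.
- Schmidt, W. M. *Equations over Finite Fields: An Elementary Approach*. Springer, 1976.
- Zhai, Y., Yang, Z., Liao, Z., Wright, J., and Ma, Y. Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group. *JMLR* 21, 2020.
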